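# Concave programming, Steiner length and finite reduction

Claude

*Autonomous unpublished manuscript*

**Abstract** Tuy asked whether the maximum of a family of concave functions indexed by a compact metric space $D$ is DC, and whether it reduces to finitely many members. We characterize the index sets giving positive answers in two settings. For families that are Lipschitz in the index with respect to a DC distance, the maximum is always DC if and only if $D$ has finite Steiner length. For families that are Lipschitz in the index in the ordinary sense, almost every continuous right-hand side (in the sense of prevalence) makes all of them finitely reducible if and only if $D$ is a countable union of compact sets satisfying a majorizing measure condition. This covers all Hölder families on compact subsets of $\mathbb R^d$. Under mere continuity in the index, an equi-Lipschitz concave family in one variable is finitely reducible for almost every right-hand side, whereas in two or more variables even the DC property can fail on a non-negligible set.

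**Keywords** General concave programming · DC representation · Semi-infinite programming · Steiner tree · Majorizing measure · Prevalence · DH-point

**AMS Subject Classification** 90C26 · 90C34 · 26B25 · 60G15

## 1 Introduction

In their work on the Steiner ratio, Du and Hwang [6] showed that the maximum of finitely many concave functions attains its minimum over a polytope at a point with a maximal set of active functions and constraints, now called a DH-point. (Their application to the Steiner ratio has a gap [14]; for recent proofs see [1, 21].) Infinite families were treated by Du and Pardalos [7] and by Tuy [19], who closed his paper with the following two questions:

*Let $g(x,y)$ be continuous, and concave in $x$, with $y$ ranging over a compact metric space $D$. Is $\max_{y\in D}g(x,y)$ a difference of convex functions (DC)? Is it locally the maximum of a finite subfamily?*

A positive answer brings a problem with infinitely many reverse convex constraints within reach of DC optimization. Without further hypotheses both answers are negative, because every $L$-Lipschitz function $u$ equals $\max_y\{u(y)-L|x-y|\}$. The problem is therefore to find the boundary between the positive and the negative cases.

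The classical positive cases for the first question are finite families [11] and families that are uniformly $C^2$ in $x$ [17]. The reduction theory of semi-infinite programming [12] does not answer the second, since it uses indices that move with $x$. The closest results known to us are Groeneboom's theorem that the concave majorant of Brownian motion is locally polygonal [10], the bounds on randomly perturbed Pareto sets in [2], and the prevalence of periodic maximizing measures in [3].

The purpose of this paper is to determine the boundary in terms of the geometry of $D$. After fixing the setting in Sect. 2, we consider in Sect. 3 families that are Lipschitz in $y$ with respect to a DC distance. Their maxima are always DC exactly when $D$ has finite Steiner length. In Sects. 4 and 5 we assume only ordinary Lipschitz dependence on $y$, and let the right-hand side $b$ of the system $g(x,y)\le b(y)$ vary. For almost every continuous $b$, all such systems are finite systems exactly when $D$ is a countable union of sets satisfying the Fernique–Talagrand condition for the square root of the metric. Finally, in Sect. 6, we assume only continuity in $y$ and a common Lipschitz constant in $x$, and show that the almost-everywhere answer is always positive in one variable only.

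Besides standard facts, we use Talagrand's theory of majorizing measures [16, 18] and Bronshtein's entropy bound [4]. Both are stated where needed.

## 2 General concave programming

Let $C\subset\mathbb R^n$, $n\ge1$, be compact and convex with $0\in\operatorname{int}C$. Let $D$ be a nonempty compact subset of a metric space $(Y,\rho)$. Balls $B(y,r)$ are closed, and $\mathcal C(D)$ is the Banach space of continuous functions on $D$. A *concave family* is a continuous function $g$ on $C\times D$ such that each $g_y:=g(\cdot,y)$ is concave. For $b\in\mathcal C(D)$ put

$$G_b(x)=\max_{y\in D}\{g(x,y)-b(y)\},\tag{1}$$

and consider, for a continuous concave $f$, the problem

$$\min\{f(x)\mid G_b(x)\le0,\ x\in C\}.\tag{GCP}$$

An index is *active* if it attains the maximum in (1) for some $x$. We say that $G_b$ has a *finite reduction* if $D$ can be replaced in (1) by one finite subset for all $x\in C$. By compactness this is equivalent to the local property in Tuy's second question. It implies that $G_b$ is DC.

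For feasible $x$, let $M(x)=\{y\mid g(x,y)=b(y)\}$ and let $S(x)$ be the smallest face of $C$ containing $x$. A feasible $x^*$ is a *DH-point* if no feasible $x$ satisfies $S(x)\subset S(x^*)$ and $M(x)\supset M(x^*)$ with at least one inclusion strict. If (GCP) is feasible, some extreme point of the feasible set is optimal, and for finite $D$ every such extreme point is a DH-point [19, Theorems 1 and 2].

*Remark 1* Theorem 3 of [19], which asserts the existence of an optimal DH-point for every compact $D$, needs an additional hypothesis. Take $C=[-1,1]$, $D=[0,1]$, $f(x)=x$, $g(x,y)=-xy-y^2$ and $b=0$. The feasible set is $[0,1]$, and $M(x)=\{0\}$ throughout it. Comparison with $x=1$ shows that the only optimal solution, $x^*=0$, is not a DH-point. Corollary 2 below restores the assertion for Hölder data and almost every $b$.

To disprove the DC property we use the following observation. Suppose $h$ and $u+h$ are convex on a segment parametrized by length, and $h$ is $\lambda$-Lipschitz there. Then for non-overlapping intervals $[t_j-e_j,t_j+e_j]$,

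$$\sum_j\frac{2u(t_j)-u(t_j-e_j)-u(t_j+e_j)}{e_j}\le2\lambda,\tag{2}$$

since each term is at most the increase of the slope of $h$ across its interval. If $u$ is DC on $C$, then (2) holds with a single $\lambda$ for all segments in a given compact subset of $\operatorname{int}C$.

A set $\mathcal N\subset\mathcal C(D)$ is *negligible* (Haar null, or shy [5, 13]) if there are a Borel set $\mathcal B\supset\mathcal N$ and a random element $W$ of $\mathcal C(D)$ such that

$$\mathbb P(b-W\in\mathcal B)=0\quad\text{for every }b\in\mathcal C(D).\tag{3}$$

"Almost every" means outside a negligible set. Countable unions of negligible sets are negligible, their complements are dense, and for finite $D$ they are the Lebesgue null sets.

By conditioning, $W$ in (3) may be assumed to take values in a compact set $\mathcal K$. Such a set has a *modulus*: a continuous nondecreasing $\omega$ with $\omega(0)=0$ and $|w(y)-w(y')|\le\omega(\rho(y,y'))$ for all $w\in\mathcal K$. We write $\operatorname{osc}V=\sup V-\inf V$.

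## 3 DC representation — every right-hand side

For a function $u$ on $C$, let $\nu(u)$ be the least Lipschitz constant of a convex $h$ such that $u+h$ is convex, with $\nu(u)=+\infty$ if there is none. In this section concave families are defined on $C\times Y$ and satisfy

$$\nu(g_{y'}-g_y)\le\rho(y,y')\quad\text{for all }y,y'\in Y.\tag{4}$$

For example, let $Y$ be a set of probability measures with the total variation norm. Then (4) holds for the expectations $g(x,y)=\int\varphi(x,s)\,y(ds)$ of a bounded measurable function that is concave and 1-Lipschitz in $x$.

For finite $F\subset Y$, let $\operatorname{mst}(F)$ be the length of a minimum spanning tree. Let $\operatorname{smt}(F)$ be the infimum of $\operatorname{mst}(F')$ over finite $F'$ with $F\subset F'\subset Y$. The *Steiner length* of $D$ is

$$\operatorname{St}(D)=\sup\{\operatorname{smt}(F)\mid F\subset D\text{ finite}\}.$$

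**Theorem 1**

(a) *If $\operatorname{St}(D)<\infty$, (4) holds and $y_0\in D$, then there is a convex $h$ with Lipschitz constant at most $\operatorname{St}(D)$ such that $G_b-g_{y_0}+h$ is convex for every $b$. In particular, every $G_b$ is DC.*

(b) *If $\operatorname{St}(D)=\infty$, there is a jointly Lipschitz concave family satisfying (4) for which $G_0$ is not DC.*

(c) *If $Y=D$ is finite, the constant in (a) is best possible: for each $y_0$, some concave family satisfying (4) has $\nu(G_0-g_{y_0})=\operatorname{mst}(D)$.*

For (b) and (c) we turn the moats of network design (see [9]) into concave functions.

**Lemma 1** *Let $F\subset Y$ be finite, $y_0\in F$, $|F|\ge2$, and let $J$ be an open interval. There are finitely many functions $a_S:Y\to[0,\infty)$ and $\varphi_S(t)=\min\{t-\alpha_S,\beta_S-t\}$, with $[\alpha_S,\beta_S]\subset J$, such that:*

(i) *$\sum_S|a_S(y')-a_S(y)|\le\rho(y,y')$ on $Y$, and $\sum_S(a_S(y')-a_S(y))^+\le\frac12\rho(y,y')$ on $F$;*

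(ii) *if some $a_S(y)>0$, then $\rho(y,p)<\frac12\rho(p,y_0)$ for some $p\in F$;*

(iii) *the supremum $H(t)=\sup_{y\in Y}\sum_Sa_S(y)\varphi_S(t)$ is attained on $F$. The function $H$ is nonnegative, piecewise affine and zero outside $J$, and the downward jumps of $H'$ add up to $\operatorname{mst}(F)$.*

*Proof* For $s>0$ join $p,q\in F$ when $\rho(p,q)<2s$, and call the components *$s$-clusters*. Let $S$ range over all clusters not containing $y_0$. Let $T_S$ be the set of $s$ for which $S$ is an $s$-cluster. With $|\cdot|$ denoting Lebesgue measure, put

$$z_S=|T_S|,\qquad a_S(y)=|\{s\in T_S\mid\rho(y,S)<s\}|.$$

Then $0\le a_S\le z_S$, and $a_S=z_S\mathbf 1_S$ on $F$. The number of $s$-clusters, minus one, is the number of edges of length at least $2s$ in a minimum spanning tree. Hence $\sum_Sz_S=\frac12\operatorname{mst}(F)$.

Let $r=\rho(y,F)$ and $r'=\rho(y',F)$. The point $y$ is at distance less than $s$ from exactly one $s$-cluster if $s>r$, and from none otherwise. Put $s^*=\frac12(r+r'+\rho(y,y'))\ge\max\{r,r'\}$. For $s>s^*$ the clusters of $y$ and $y'$ coincide. So the first sum in (i) is at most $(s^*-r)+(s^*-r')=\rho(y,y')$. For $y,y'\in F$, the second is at most $s^*=\frac12\rho(y,y')$. Assertion (ii) holds because $\rho(p,y_0)\ge2s$ for $p\in S$ and $s\in T_S$.

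Any two clusters are nested or disjoint. We can therefore order $F\setminus\{y_0\}$ so that every $S$ consists of consecutive points. Assign to these points, in order, adjacent closed intervals $I_p\subset J$, each twice as long as the preceding one, and let $[\alpha_S,\beta_S]=\bigcup_{p\in S}I_p$.

Clearly $H\le\sum_Sz_S\varphi_S^+$. On $I_p$ we have $\varphi_S\ge0$ if $p\in S$ and $\varphi_S\le0$ otherwise, so $y=p$ gives equality. Outside all the $I_p$, equality is given by $y=y_0$. Thus $H=\sum_Sz_S\varphi_S^+$. The upward jumps of the derivatives of the summands occur at endpoints of the $I_p$. The downward jump $2z_S$ occurs at the midpoint of $[\alpha_S,\beta_S]$, which is interior to its last interval. No cancellation occurs, and (iii) follows. □

*Proof of Theorem 1* (a) Let $F\subset D$ be finite and contain $y_0$. Take a tree in $Y$ containing $F$, of length at most $\operatorname{St}(D)+\varepsilon$, and direct it away from $y_0$. For each arc $(y,y')$ take a convex function provided by (4), and let $h_F$ be their sum, normalized by $h_F(0)=0$. Telescoping along the path from $y_0$ shows that $g_y-g_{y_0}+h_F$ is convex for $y\in F$.

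Let $F$ increase to a dense subset of $D$ and let $\varepsilon\to0$. By the Arzelà–Ascoli theorem, a subsequence of the $h_F$ converges to a convex $\operatorname{St}(D)$-Lipschitz function $h$. By continuity $g_y-g_{y_0}+h$ is convex for all $y\in D$. Hence so is $G_b-g_{y_0}+h$, and $G_b$ is its difference with the convex function $h-g_{y_0}$.

(b) We have $\operatorname{St}(D_1\cup D_2)\le\operatorname{St}(D_1)+\operatorname{St}(D_2)+\operatorname{diam}(D_1\cup D_2)$. By compactness, some $y_0\in D$ has $\operatorname{St}(D\cap B(y_0,r))=\infty$ for all $r>0$. So there are finite sets $F_k\subset D$ containing $y_0$ with

$$\operatorname{mst}(F_k)\ge1,\qquad\max_{p\in F_{k+1}}\rho(p,y_0)\le\tfrac13\min_{p\in F_k\setminus\{y_0\}}\rho(p,y_0).$$

Take disjoint open intervals $J_k$ in a compact segment of the $x_1$-axis lying in $\operatorname{int}C$. Apply Lemma 1 to $F_k$ and $J_k$, and put

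$$g(x,y)=\tfrac12\sum_k\sum_Sa_{k,S}(y)\varphi_{k,S}(x_1).$$

By (ii), at most one $k$ contributes for each $y$. By (i), $g$ is then a jointly Lipschitz concave family satisfying (4). By (iii), $G_0=\frac12H_k$ on $J_k$. The downward jumps of its slope have infinite sum, so (2) shows that $G_0$ is not DC.

(c) The case $|D|=1$ is trivial. Otherwise take $F=D$, an interval $J$ as in (b), and $g=2\sum_Sa_S(y)\varphi_S(x_1)$. The second inequality in (i) gives (4), and $g_{y_0}=0$. The downward jumps of the slope of $G_0$ add up to $2\operatorname{mst}(D)$, so (2) gives $\nu(G_0)\ge\operatorname{mst}(D)$. Part (a) gives the reverse inequality. □

**Corollary 1** *Condition (4) guarantees a DC representation when $Y=D=[0,1]$ with the usual metric. It does not when $Y=D=[0,1]^2$, or when $Y=D=[0,1]$ and $\rho=|y-y'|^\alpha$ with $0<\alpha<1$.*

*Proof* The first set has Steiner length 1. In the other two, regular grids have unbounded $\operatorname{mst}$, and $\operatorname{mst}\le2\operatorname{smt}$. □

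## 4 Finite reduction — almost every right-hand side

From now on $Y=D$, and (4) is dropped. Call $g$ a *Lipschitz family* if it is a concave family and, for some $L$,

$$|g(x,y)-g(x,y')|\le L\rho(y,y')\quad\text{for all }x,y,y'.\tag{5}$$

For a Borel probability measure $m$ on $D$ put

$$I_m(y,\eta)=\int_0^\eta\sqrt{\log\frac1{m(B(y,s^2))}}\;ds.$$

Call a nonempty compact set $A\subset D$ *Brownian* if, for some $m$,

$$\lim_{\eta\to0}\ \sup_{y\in A}I_m(y,\eta)=0.\tag{6}$$

This is the Fernique–Talagrand condition [18] for continuity of a Gaussian process whose increments have variance $\rho$.

*Remark 2* Suppose that $D$ is covered by $\exp(O(r^{-\alpha}))$ balls of radius $r$ as $r\to0$, for some $\alpha\in(0,1)$. Then $D$ is Brownian. Indeed, let $m=\sum_{k\ge1}2^{-k}m_k$, where $m_k$ is uniform on the centres of such a cover with $r=2^{-k}$. The integrand in $I_m$ is then $O(s^{-\alpha})$, uniformly in $y$.

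**Theorem 2** *For a compact metric space $D$ the following are equivalent:*

(i) *$D$ is a countable union of Brownian sets;*

(ii) *for almost every $b$, the function $G_b$ has a finite reduction for every Lipschitz family;*

(iii) *for almost every $b$, the function $G_b$ is DC for every Lipschitz family.*

In (ii) and (iii) the exceptional set does not depend on the family. The proof studies the points that occur in Ekeland's principle [8], namely

$$E_L(b)=\{y\in D\mid b(y)\le b(y')+L\rho(y,y')\text{ for all }y'\in D\}.$$

**Lemma 2** *Under (5), every active index lies in $E_L(b)$. Conversely, if some $E_L(b)$ is infinite, then $G_b$ is not DC for some Lipschitz family.*

*Proof* If $y$ is active at $x$, then $b(y)-b(y')\le g(x,y)-g(x,y')\le L\rho(y,y')$.

Suppose the closed set $E_L(b)$ is infinite. Choose $y^*,y_1,y_2,\dots$ in it such that $t(y):=\rho(y,y^*)$ decreases strictly to 0 along $(y_j)$. Put $T=\{0\}\cup\{t(y_j)\mid j\ge1\}$. The function $b_L(y)=\min_{y'}\{b(y')+L\rho(y,y')\}$ is Lipschitz, is at most $b$, and equals $b$ on $E_L(b)$. For the Lipschitz family

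$$g(x,y)=b_L(y)-|x_1-t(y)|-\operatorname{dist}(t(y),T)$$

we therefore get $G_b(x)=-\operatorname{dist}(x_1,T)$. Its slope jumps down by 2 at each $t(y_j)$, which is incompatible with (2). □

So (ii) and (iii) are both equivalent to the statement that, for almost every $b$, all the sets $E_L(b)$ are finite. We now derive this statement from (i). For use in Sect. 6, we allow $\rho$ in the next proposition to be any continuous pseudometric on $D$, with points at distance zero counted as one.

**Proposition 1** *If $D$ is a countable union of Brownian sets, then for almost every $b$ the set $E_L(b)$ is finite for all $L$.*

The proof combines chaining with the shift of exponential variables used in [15].

*Proof* Rescale $\rho$ so that $\rho\le1$. Fix an integer $L\ge1$ and a Brownian set $A$ with measure $m$. Let $\mathcal N(A,L)$ be the set of $b$ such that

$$\{y\in E_L(b)\mid\rho(y,A)\le r\}$$

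is infinite for every $r>0$. The condition that the displayed set contain $N$ points at mutual distances at least $1/j$ is closed in $b$, so $\mathcal N(A,L)$ is Borel. An infinite $E_L(b)$ has a cluster point, which lies in one of the countably many Brownian sets. It thus suffices to prove that $\mathcal N(A,L)$ is negligible.

*Step 1: covers.* For $k\ge1$ put $\varepsilon_k=2^{-k}$ and $A_k=\{y\mid\rho(y,A)<\varepsilon_k/2\}$. Choose points $c_1,c_2,\dots$ as follows. While the open set $R_i=A_k\setminus\bigcup_{j<i}B(c_j,2\varepsilon_k)$ is nonempty, pick $c_i\in R_i$ with

$$p_{k,i}:=m(B(c_i,\varepsilon_k))\ge\tfrac12\sup_{y\in R_i}m(B(y,\varepsilon_k)).$$

The process stops by compactness. The balls $B(c_i,\varepsilon_k)$ are disjoint, so $\sum_{i\ge1}p_{k,i}\le1$. The open sets $U_{k,i}=\{y\in R_i\mid\rho(y,c_i)<3\varepsilon_k\}$ cover $A_k$ and have diameter at most $6\varepsilon_k$. Complete them to a cover of $D$ by $U_{k,0}=\{y\mid\rho(y,A)>\varepsilon_k/4\}$, with $p_{k,0}=1$. Define

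$$a_{k,i}=\sqrt{\varepsilon_k\bigl(k+\log(1/p_{k,i})\bigr)},\qquad a_k(y)=\max\{a_{k,i}\mid y\in U_{k,i}\}.$$

Let $\bar y$ be a point of $A$ nearest to $y$. If $y\in U_{k,i}$ with $i\ge1$, then $p_{k,i}\ge\frac12m(B(\bar y,\varepsilon_{k+1}))>0$. Hence

$$a_k(y)\le\sqrt{(k+1)\varepsilon_k}+5\int_{\sqrt{\varepsilon_{k+2}}}^{\sqrt{\varepsilon_{k+1}}}\sqrt{\log\frac1{m(B(\bar y,s^2))}}\;ds.$$

By (6), $\sum_ka_k(y)$ converges uniformly on $D$. Each $a_k$ is bounded, so the sum has a finite upper bound $\Lambda$.

*Step 2: the perturbation.* Choose continuous $\phi_{k,i}:D\to[0,1]$, positive exactly on $U_{k,i}$, with $\max_i\phi_{k,i}\equiv1$. Let $\xi_{k,i}$ be independent exponential variables of mean 1, and put

$$W_{k,i}=\frac{\varepsilon_k}{a_{k,i}}\,\xi_{k,i}+\log\phi_{k,i},\qquad W_k=\max_iW_{k,i},\qquad W=\sum_kW_k,$$

with $\log0=-\infty$. Each $W_k$ is continuous and nonnegative. The events $\varepsilon_k\xi_{k,i}/a_{k,i}>a_{k,i}$ have summable probabilities $e^{-k}p_{k,i}$. So almost surely $W_k\le a_k$ for all large $k$, and $W$ is continuous.

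*Step 3: words.* Fix $b$, put $u=W-b$, and fix $N\ge1$. A *word* is a sequence $\iota=(i_1,\dots,i_l)$, $1\le l\le N$, such that $\bigcap_{k\le l}U_{k,i_k}\ne\emptyset$, that $i_k\ne0$ for $k<l$, and that $i_l=0$ if $l<N$. There are finitely many words, and none is a proper initial segment of another. Put

$$\Phi(\iota)=\sup_{y\in D}\Bigl\{-b(y)+\sum_{k\le l}W_{k,i_k}(y)+\sum_{k>l}W_k(y)\Bigr\}.$$

The expression in braces is at most $u(y)$, and is $-\infty$ outside $\bigcap_{k\le l}U_{k,i_k}$. Call $\iota$ *good* if

$$\Phi(\iota')\le\Phi(\iota)+12L\varepsilon_k$$

whenever the word $\iota'$ first differs from $\iota$ at place $k$.

For each $y$ fix indices $i_k$ with $W_{k,i_k}(y)=W_k(y)$. Truncating this sequence at its first zero or at place $N$, whichever comes first, gives the word $\iota$ of $y$. It satisfies $\Phi(\iota)\ge u(y)$.

If $y\in E_L(b-W)$, this word is good. Indeed, let $\iota'$ first differ from it at place $k$, and let $y'$ give a finite value in $\Phi(\iota')$. If $k\ge2$, both $y$ and $y'$ lie in $U_{k-1,i_{k-1}}$ with $i_{k-1}\ne0$, so $\rho(y,y')\le12\varepsilon_k$. The same bound is trivial for $k=1$. Hence $u(y')\le u(y)+12L\varepsilon_k$.

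*Step 4: counting.* Fix a word $\iota$, and increase $\xi_{k,i_k}$ by $13La_{k,i_k}$ for each $k\le l$. Then $\Phi(\iota)$ increases by $13L\sum_{k\le l}\varepsilon_k$. If $\iota'$ first differs from $\iota$ at place $k$, the increase of $\Phi(\iota')$ is smaller by at least $13L\varepsilon_k$. So the shift maps the event that $\iota$ is good into the event that $\iota$ is the unique maximizer of $\Phi$.

The shift multiplies probabilities by $\exp(-13L\sum_{k\le l}a_{k,i_k})\ge e^{-13L\Lambda}$. The events "$\iota$ is the unique maximizer" are disjoint. Thus the number $n_N$ of good words satisfies

$$\mathbb E\,n_N\le e^{13L\Lambda}.$$

By Fatou's lemma, $\liminf_Nn_N<\infty$ almost surely.

Now suppose $b-W\in\mathcal N(A,L)$. There are two cases.

- Infinitely many points of $E_L(b-W)$ have distance zero from $A$. Their words contain no zero, and two of them at distance more than $6\varepsilon_N$ have different words.
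- There are points of $E_L(b-W)$ at arbitrarily small positive distance from $A$. The index sequence of each has a first zero, and the places of these zeros are unbounded.

In both cases $n_N\to\infty$. Hence $\mathbb P(b-W\in\mathcal N(A,L))=0$ for every $b$. □

**Corollary 2** *Let $D\subset\mathbb R^d$ be compact. For almost every $b\in\mathcal C(D)$, the following holds for every concave family that is Hölder continuous in $y$, uniformly in $x$. Only finitely many indices are active, $G_b$ is DC, and (GCP), if feasible, has an optimal solution which is a DH-point.*

*Proof* By Remark 2, $D$ is Brownian for each of the metrics $|y-y'|^{1/j}$, $j\ge1$. Apply Proposition 1 and Lemma 2 to each of them. For feasible $x$, the set $M(x)$ consists of active indices. Deleting the other indices therefore changes neither the feasible set nor its DH-points, and the finite case recalled in Sect. 2 applies. □

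*Remark 3* The finiteness of the active set does not use concavity, so it holds equally for linear and general nonlinear semi-infinite systems with such data. It says nothing about one given smooth $b$, as Remark 1 shows.

## 5 Finite reduction — necessity of the condition

A centred Gaussian vector $(X_p)_{p\in F}$ on a finite set $F\subset D$ is *admissible* if $\mathbb E(X_p-X_q)^2\le\rho(p,q)$. For $A\subset D$, let $\Gamma(A)$ be the supremum of $\mathbb E\max X$ over admissible vectors on finite subsets of $A$.

For a finite metric space put $\gamma_2=\inf_m\max_y\int_0^\infty\sqrt{\log(1/m(B(y,s)))}\,ds$. We use two theorems of Talagrand [18]; see [16] for this formulation.

1. Every finite metric space has a subset that is bi-Lipschitz equivalent to an ultrametric space, with absolute distortion, and retains an absolute fraction of $\gamma_2$.
2. For a centred Gaussian vector $X$ with the metric $\|X_p-X_q\|_{L^2}$, $\gamma_2$ is at most an absolute multiple of $\mathbb E\max X$.

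Finite ultrametric spaces embed isometrically in Euclidean space. Applying the two theorems to $(F,\sqrt\rho)$, we obtain an absolute constant $\kappa$ such that every nonempty finite $F\subset D$ carries a probability measure $m$ with

$$\sup_{y\in F}I_m(y,1)\le\kappa\,\Gamma(F).\tag{7}$$

**Lemma 3** *Let $A\ne\emptyset$ be compact, and suppose that $\Gamma(A\cap B(y,r))\to0$ as $r\to0$ for every $y\in A$. Then $A$ is Brownian.*

*Proof* First, (7) extends to compact $F$. Take finite sets $F_j$ increasing to a dense subset of $F$, with measures $m_j$, and assume that $m_j\to m$ weakly. If $y_j\in F_j$ and $y_j\to y$, then $m(B(y,s^2))\ge\limsup_jm_j(B(y_j,s^2))$. Fatou's lemma gives (7).

For each $j\ge1$, cover $A$ by a finite number $N_j$ of compact sets with $\Gamma\le1/j$, and let $\bar m_j$ be the average of their measures. For $m=\sum_j2^{-j}\bar m_j$, $y\in A$ and $\eta\le1$,

$$I_m(y,\eta)\le\kappa/j+\eta\sqrt{\log(2^jN_j)}.$$

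This proves (6). □

Assume for the rest of this section that $D$ is not a countable union of Brownian sets. Let $A$ be the set of points having no neighbourhood covered by countably many Brownian sets. It is closed, and $D\setminus A$ has such a cover by the Lindelöf property. Hence $A\ne\emptyset$. The set

$$A_0=\{y\in A\mid\lim_{r\to0}\Gamma(A\cap B(y,r))>0\}$$

is dense in $A$. Otherwise, by Lemma 3, $A\cap B$ would be Brownian for some ball $B$ of positive radius centred in $A$, contrary to the definition of $A$.

Say that a function $u$ on a finite set $F$ is *locked at $p$* if $u(p)>u(q)+\rho(p,q)$ for all $q\in F\setminus\{p\}$, and *locked* if this holds for some $p$. The Gaussian shift in the next proof is of the kind used for the Wills functional [20].

**Lemma 4** *For $y\in A_0$ and $\eta\in(0,1)$ there is $\tau>0$ with the following property. For every $r\in(0,\tau]$ there are a finite set $F\subset A_0\cap B(y,r)$, $|F|\ge2$, and a random function $Z:F\to[-\eta,\eta]$ such that*

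$$\mathbb P(Z+V\text{ is locked})\le\eta\quad\text{for every }V:F\to\mathbb R\text{ with }\operatorname{osc}V\le\tau.$$

*Proof* Fix $c\in(0,\frac12)$ smaller than the limit in the definition of $A_0$. Choose $\varepsilon>0$ with $e^{6-2c/\varepsilon}+\varepsilon/\eta\le\eta$, and put $\tau=\varepsilon^2$ and $\theta=2/\varepsilon$.

Some admissible vector on a finite subset of $A\cap B(y,r/2)$ has $\mathbb E\max X>c$. Scale it down so that $\mathbb E\max X=c$. The admissibility inequalities become strict, so the points can be moved into $A_0\cap B(y,r)$. This gives $F$.

Subtracting one coordinate from all of them, assume $X_{p_0}=0$ for some $p_0\in F$. Write $X_p=\langle\zeta,v_p\rangle$ with $\zeta$ standard Gaussian. Then $|v_p-v_q|^2\le\rho(p,q)$ and $|v_p|^2\le2\varepsilon^2$.

Let $R_p$ be the set of $\zeta$ for which $p$ is the unique maximizer of $q\mapsto\varepsilon X_q+V(q)+|v_q|^2$. These sets are disjoint. Since

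$$2\langle v_p,v_p-v_q\rangle=|v_p-v_q|^2+|v_p|^2-|v_q|^2,$$

we have $\zeta-\theta v_p\in R_p$ whenever $\varepsilon X+V$ is locked at $p$. Translating the Gaussian density gives

$$\mathbb P(\varepsilon X+V\text{ is locked at }p)\le\mathbb E\bigl[\mathbf 1_{R_p}(\zeta)\,e^{-\theta X_p-\theta^2|v_p|^2/2}\bigr].$$

On $R_p$ we have $\varepsilon X_p+|v_p|^2\ge\varepsilon\max X-\tau$, so the exponent is at most $2-\theta\max X$. Sum over $p$ and apply Gaussian concentration to $\max X$, which is $\sqrt2\,\varepsilon$-Lipschitz in $\zeta$:

$$\mathbb P(\varepsilon X+V\text{ is locked})\le e^2\,\mathbb E\,e^{-\theta\max X}\le e^{2-\theta c+\theta^2\varepsilon^2}=e^{6-2c/\varepsilon}.$$

Finally, $\mathbb E\max|X|\le2c<1$, so $\mathbb P(\max|\varepsilon X|>\eta)\le\varepsilon/\eta$. Let $Z=0$ on this event and $Z=\varepsilon X$ elsewhere. □

*End of the proof of Theorem 2* Let $\mu$ be any probability measure on a compact set $\mathcal K\subset\mathcal C(D)$. We find $b$ such that $E_4(b-w)$ is infinite for a set of $w$ of positive measure. Then (3) cannot hold for the set of right-hand sides with $E_4$ infinite, and by Lemma 2 both (ii) and (iii) fail.

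Build a rooted tree level by level. Each node $v$ has a point $y_v\in A_0$ and numbers $\eta_v,\tau_v,r_v>0$. The point of the root is arbitrary. On level $k\ge0$ proceed as follows.

- Choose the $\eta_v$ with sum at most $2^{-k-3}\min\{1,\tau_{v'}\mid v'\text{ on an earlier level}\}$, and take $\tau_v$ from Lemma 4.
- Choose $r_v\le\tau_v$ so that every $w\in\mathcal K$ has oscillation at most $\tau_v/2$ on $B(y_v,r_v)$. If $v$ has a parent $v'$, require also that $r_v$ be at most a quarter of the least distance in $F_{v'}$.
- Take $F_v\subset B(y_v,r_v/2)$ and $Z_v$ from Lemma 4, with the $Z_v$ independent. The children of $v$ correspond to the points of $F_v$.

The balls of the children are disjoint and lie in the ball of the parent, and the radii tend to zero. The branches therefore correspond to the points of a compact set $\Sigma$. Let $\Sigma_p$ be the part of $\Sigma$ below the node $p$. For $y\in\Sigma$, let $\psi(y)$ be the sum of $Z_v(p)$ over the arcs $(v,p)$ of its branch. This function is continuous.

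Fix $w\in\mathcal K$ and a node $v$. Up to an additive constant, the function

$$p\mapsto\max_{\Sigma_p}(\psi+w),\qquad p\in F_v,\tag{8}$$

has the form $Z_v+V$. Here $V$ depends only on $w$ and on the variables of the descendants of $v$, and $\operatorname{osc}V\le\tau_v$. By Lemma 4, with probability at least $1-\sum_v\eta_v\ge\frac34$ none of the functions (8) is locked. By Fubini's theorem we can fix values of the $Z_v$ for which this holds for all $w$ in a set $\mathcal K'$ with $\mu(\mathcal K')\ge\frac34$.

Extend $\psi$ continuously to $D$, let $\omega$ be a modulus for $\psi+\mathcal K$, and put $b=\omega(\rho(\cdot,\Sigma))-\psi$. Let $w\in\mathcal K'$ and $u=w-b$. Then $u$ attains its maximum over $D$ at a point $y^*\in\Sigma$.

Take any arc $(v,p)$ on the branch of $y^*$. Since (8) is not locked at $p$, there are $q\in F_v\setminus\{p\}$ and $y'\in\Sigma_q$ with

$$u(y^*)-u(y')\le\rho(p,q)\le2\rho(y',y^*).$$

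Let $z$ maximize $u-4\rho(\cdot,y')$ over $D$. The triangle inequality gives $z\in E_4(b-w)$. Moreover, $4\rho(z,y')\le u(z)-u(y')\le2\rho(y',y^*)$, so $0<\rho(z,y^*)\le3r_v$. Since $r_v\to0$ along the branch, $E_4(b-w)$ is infinite. □

## 6 Finite reduction — general concave families

We now fix one concave family and assume only continuity in $y$. Call the family *equi-Lipschitz* if the $g_y$ have a common Lipschitz constant on $C$.

**Theorem 3**

(a) *If $n=1$, then for every compact metric space $D$ and every equi-Lipschitz concave family, $G_b$ has a finite reduction for almost every $b$.*

(b) *Let $n\ge2$. Let $D$ be the compact set of concave 1-Lipschitz functions $y:C\to[-1,1]$, with the uniform metric, and let $g(x,y)=y(x)$. Then the set of $b$ for which $G_b$ is not DC is not negligible.*

Part (b) rests on the fact that a perturbation of small oscillation cannot break all near-ties in a large product set.

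**Lemma 5** *For each $q\ge2$ there is $c_q>0$ such that, for all large $N$, some random nonempty subset $T$ of $\{1,\dots,q\}^N$ has the following property. Let $\tau>0$, and let $V$ be a function on $\{1,\dots,q\}^N$ with $\operatorname{osc}V\le c_qN\tau$. Call a place $i$ full if for every letter $a$ there is $z\in T$ with $z_i=a$ and $V(z)\ge\max_TV-\tau$. Then with probability at least $\frac12$, at least half of the places are full.*

*Proof* Choose an integer $R\ge2$ with $q(1-1/q)^R\le\frac1{16}$. Put

$$J=\Bigl\lfloor\frac{N-2}{R\log_2R}\Bigr\rfloor,\qquad c_q=\frac1{8R^2\log_2R}.$$

Choose $j$ uniformly in $\{0,\dots,J-1\}$. Draw $R$ blocks of $R^j$ elements each, all independent and uniform, and let $T$ be the set of elements drawn. Let $z^l$ be the first maximizer of $V$ in block $l$.

If $e_j$ is the expected maximum of $V$ over $R^j$ draws, then

$$\mathbb E\bigl[\max_TV-V(z^l)\bigr]=\frac1J\sum_{j<J}(e_{j+1}-e_j)\le\frac{\operatorname{osc}V}J.$$

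So for large $N$, the probability that some $V(z^l)<\max_TV-\tau$ is at most $Rc_qN/J\le\frac14$.

The law of $(z^1,\dots,z^R)$ has density at most $R^{JR}\le2^{N-2}$ with respect to the uniform law. Under the uniform law, the places independently miss some letter, each with probability at most $\frac1{16}$. Half or more of them do so with probability at most $2^N16^{-N/2}=2^{-N}$. Under the actual law this probability is at most $\frac14$, and the lemma follows. □

*Proof of Theorem 3* (a) Put $\rho_g(y,y')=\max_C|g_y-g_{y'}|$, a continuous pseudometric. By Bronshtein's theorem [4], a uniformly bounded equi-Lipschitz set of concave functions on an interval is covered by $\exp(O(r^{-1/2}))$ uniform balls of radius $r$. So $D$ is Brownian for $\rho_g$, by Remark 2.

By Proposition 1, for almost every $b$ the set $E_1(b)$ is finite up to $\rho_g$-distance zero. It contains all active indices, and two of its points at distance zero define the same function $g_y-b(y)$. This gives a finite reduction.

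(b) Let $\mu$ be a probability measure on a compact set $\mathcal K\subset\mathcal C(D)$ with modulus $\omega$. We find $b$ such that $G_{b-w}$ is not DC for a set of $w$ of positive measure.

All functions of $x$ constructed below depend only on $(x_1,x_2)$. In the $(x_1,x_2)$-plane take a closed square $Q\subset\operatorname{int}C$, and disjoint axis-parallel squares $Q_k\subset Q$ of sides $s_k\le1$. Fix a smooth $\chi:\mathbb R^2\to[0,1]$, compactly supported in $(0,1)^2$ and equal to 1 on $[\frac14,\frac34]^2$.

At level $k$, choose an integer $q\ge\max\{2,k/s_k\}$, and put

$$t_a=\frac14+\frac{2a-1}{4q},\qquad\psi_a(x)=-\chi(x)\,|x_1-t_a|,\qquad a=1,\dots,q.$$

By the product rule, the distributional Hessians of the $\psi_a$ are at most $2\sigma$ times the identity, where $\sigma>0$ depends only on $\chi$. Divide $Q_k$ into $N$ equal squares of side $r=s_k/\sqrt N$, with lower left corners $o_i$. For $z\in\mathcal Z_k:=\{1,\dots,q\}^N$ let

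$$\varphi_{k,z}(x)=\sum_ir^2\psi_{z_i}\bigl((x-o_i)/r\bigr).$$

All the summands, over all levels, have disjoint supports. Hence for $\mathbf z=(z^k)\in\prod_k\mathcal Z_k$ the function

$$y_{\mathbf z}=\lambda\Bigl(\sum_k\varphi_{k,z^k}-\sigma(x_1^2+x_2^2)\Bigr)$$

is concave. It belongs to $D$ for a small $\lambda>0$ depending only on $C$ and $\chi$, and it depends continuously on $\mathbf z$.

Put $\tau=\lambda r^2/(8q)$. The product $N\tau=\lambda s_k^2/(8q)$ does not depend on $N$; this is where two variables are needed. We can therefore take the perfect square $N=N_k$ so large that Lemma 5 applies and

$$\omega(\lambda r^2)\le c_qN\tau.$$

Take independent random sets $T_k\subset\mathcal Z_k$ from Lemma 5, and put

$$\Sigma=\Bigl\{y_{\mathbf z}\ \Big|\ \mathbf z\in\prod_kT_k\Bigr\},\qquad b(y)=\rho(y,\Sigma)+\omega(\rho(y,\Sigma)).$$

Comparing each $y$ with a nearest point of $\Sigma$ shows that $G_{b-w}(x)=\max_{y\in\Sigma}\{y(x)+w(y)\}$ for all $w\in\mathcal K$.

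Fix $w\in\mathcal K$, and for $z\in\mathcal Z_k$ put

$$V_k(z)=\max\{w(y_{\mathbf z})\mid z^k=z,\ z^j\in T_j\text{ for }j\ne k\}.$$

This function is independent of $T_k$, and $\operatorname{osc}V_k\le\omega(\lambda r^2)$. By Lemma 5, for each $k$, with probability at least $\frac12$ half or more of the small squares of $Q_k$ are full. By the reverse Fatou lemma, with probability at least $\frac12$ this happens for infinitely many $k$. By Fubini's theorem we can fix the $T_k$, and hence $b$, so that it happens infinitely often for a set of $w$ of measure at least $\frac12$.

For such a $w$ put $H=G_{b-w}+\lambda\sigma(x_1^2+x_2^2)$. On $Q_k$,

$$H=\max_{z\in T_k}\{\lambda\varphi_{k,z}+V_k(z)\}.$$

On a full square $i$, therefore,

$$-\tau\le H(x)-\max_{T_k}V_k-\lambda r^2\max_a\psi_a\bigl((x-o_i)/r\bigr)\le0.$$

On the horizontal midline of this square take the $q$ non-overlapping intervals of half-length $e=r/(4q)$ centred at the points corresponding to the $t_a$. Each contributes at least

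$$\frac{\lambda r^2/(2q)-2\tau}{e}=\lambda r$$

to the sum in (2) for $H$. For infinitely many $k$, some row of $Q_k$ contains at least $\sqrt N/2$ full squares. Along its midline the sum is at least $\lambda qs_k/2\ge\lambda k/2$. These sums are unbounded on segments of $Q$, so neither $H$ nor $G_{b-w}$ is DC. □

## 7 Conclusion

We have shown that the questions closing [19] are governed by two measures of the size of the index set. Under the DC-Lipschitz condition (4), a DC representation always exists precisely when the Steiner length is finite, and for a finite index space the optimal constant is the length of a minimum spanning tree. Under the ordinary Lipschitz condition (5), almost every right-hand side makes all families finitely reducible, or equivalently DC, precisely when the index set is a countable union of Brownian sets. For equi-Lipschitz concave families with no regularity in the index beyond continuity, an almost-everywhere positive answer is guaranteed only in one variable.

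In Theorem 2 the exceptional set is common to all families. For a single family, Proposition 1 applied to $\rho_g$ gives a sufficient condition for finite reduction at almost every $b$. It remains open to find a condition on one given family that is also necessary.

## References

1. Bardamov, I.: The Steiner ratio of the Euclidean plane. arXiv:2612.20640 (2026)
2. Beier, R., Vöcking, B.: Random knapsack in expected polynomial time. J. Comput. Syst. Sci. **69**, 306–329 (2004)
3. Bochi, J., Zhang, Y.: Ergodic optimization of prevalent super-continuous functions. Int. Math. Res. Not. **2016**, 5988–6017 (2016)
4. Bronshtein, E.M.: ε-entropy of convex sets and functions. Siberian Math. J. **17**, 393–398 (1976)
5. Christensen, J.P.R.: On sets of Haar measure zero in abelian Polish groups. Israel J. Math. **13**, 255–260 (1972)
6. Du, D.Z., Hwang, F.K.: The Steiner ratio conjecture of Gilbert and Pollak is true. Proc. Natl. Acad. Sci. USA **87**, 9464–9466 (1990)
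7. Du, D.Z., Pardalos, P.M.: A continuous version of a result of Du and Hwang. J. Global Optim. **5**, 127–130 (1994)
8. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
9. Goemans, M.X., Williamson, D.P.: A general approximation technique for constrained forest problems. SIAM J. Comput. **24**, 296–317 (1995)
10. Groeneboom, P.: The concave majorant of Brownian motion. Ann. Probab. **11**, 1016–1027 (1983)
11. Hartman, P.: On functions representable as a difference of convex functions. Pacific J. Math. **9**, 707–713 (1959)
12. Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods, and applications. SIAM Rev. **35**, 380–429 (1993)
13. Hunt, B.R., Sauer, T., Yorke, J.A.: Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bull. Amer. Math. Soc. **27**, 217–238 (1992)
14. Ivanov, A.O., Tuzhilin, A.A.: The Steiner ratio Gilbert–Pollak conjecture is still open. Algorithmica **62**, 630–632 (2012)
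15. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. Syst. Sci. **71**, 291–307 (2005)
16. Mendel, M., Naor, A.: Ultrametric skeletons. Proc. Natl. Acad. Sci. USA **110**, 19256–19262 (2013)
17. Rockafellar, R.T.: Favorable classes of Lipschitz continuous functions in subgradient optimization. In: Nurminski, E. (ed.) Progress in Nondifferentiable Optimization. IIASA (1982)
18. Talagrand, M.: Regularity of Gaussian processes. Acta Math. **159**, 99–149 (1987)
19. Tuy, H.: Concave programming and DH-point. J. Global Optim. **43**, 407–413 (2009)
20. Vitale, R.A.: The Wills functional and Gaussian processes. Ann. Probab. **24**, 2172–2178 (1996)
21. Zeng, J.: On the Steiner ratio conjecture of Gilbert and Pollak. arXiv:2612.29841 (2026)
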